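# A short proof of the quadratic speedup of global search by biased crossover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recombining good solutions is a common way to minimise a cost function, but its benefit is hard to quantify. For isotropic polynomial costs on a high-dimensional binary space, Isomura argued that one generation of biased crossover, with $M$ parents and $M$ offspring, does as well as $M^2$ random samples, and that no crossover weights do better. This work gives a short, self-contained proof under a weaker isotropy condition. One sign-flip identity yields the joint Gaussian law of the parents' and offspring's costs. Optimising the weights then amounts to comparing two norms. The proof also determines the error in the original approximate formula for two parents. This error vanishes when the degree $K$ is 2, and is otherwise a fraction below $1/(20K)$ at the prescribed crossover rate. A small change of weights removes it for every $K$.

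## INTRODUCTION

Many optimisation problems ask for a low value of a cost function whose state space is too large to enumerate. Evolutionary algorithms approach them by selecting good states and mixing their elements. Crossover provably helps on particular benchmarks [1], and so does biased crossover [2]. Its effect on the cost distribution of a spin glass has been studied by statistical mechanics [3].

For generic low-degree costs, Isomura analysed unbiased crossover [4] and then arbitrary crossover weights [5]. Theorem 1 of [5] states that the best of $M$ offspring has cost

$$\mathcal L(f)\approx-\sqrt{2\log M}\left(|l(\mathbf y)|+\sqrt{1-|l(\mathbf y)|^2}\right)\ge-\sqrt{2\log M^2},\tag{1}$$

with equality exactly when $|l(\mathbf y)|=1/\sqrt2$. Here, $|l(\mathbf y)|$ is a measure of the crossover bias, defined below. The derivation combines cumulant expansions for two distributions, a Gaussian approximation to the density of a minimum, a proportionality assumption for the offspring mean, and an entropy-regularised variational problem. Several of these steps are heuristic, and we know of no later proof.

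This work replaces that derivation with one moment recursion and one covariance calculation. We prove the bound in (1), its equality condition, and its attainment for every degree. For the crossover of exactly two parents, we compute the error contained in the sign $\approx$. No result of [4,5] is used.

## RESULTS

### Overview of cost functions and search rules

We first fix the setup, following [5]. Let $K\ge2$ be fixed, and let $S$ and $T$ range over the nonempty subsets of $\{1,\dots,N\}$ with at most $K$ elements. For $z\in\mathbb R^N$, put

$$z^S=\prod_{i\in S}z_i,\qquad l_S(z)=a_Sz^S,\qquad L(z)=\sum_S l_S(z),\qquad\text{where }\sum_Sa_S^2=1.$$

We write $l(z)$ for the vector $(l_S(z))_S$ and $|\cdot|$ for the Euclidean norm. The coefficients may be fixed, or random and independent of all sampling. Throughout, they are of the same order and sufficiently isotropic (conditions (7) and (8) in Methods). These conditions follow from those of [5].

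The parents $x^{(1)},\dots,x^{(M)}$ are independent samples from the uniform distribution $P_X$ on $\{-1,1\}^N$. Given a probability vector $f=(f_1,\dots,f_M)$, an offspring $y$ copies each element independently from parent $m$ with probability $f_m$. Its distribution, given the parents and coefficients, is denoted by $P_Y$, and its mean is $\mathbf y=\sum_mf_mx^{(m)}$. Because $L$ is multilinear, $L(y)$ has mean $\mu_Y(f)=L(\mathbf y)$ under $P_Y$.

We measure performance in two ways. One is the minimum cost $L_{M,Y}$ among $M$ independent offspring. The other is the estimate of that minimum used in [5],

$$\mathcal L(f)=\mu_Y(f)-\sqrt{2\log M\,\mathrm{Var}_{P_Y}[L(y)]}.$$

A *search rule* specifies, for each $M$, the weights as a function $f=F(L(x^{(1)}),\dots,L(x^{(M)}))$ of the observed costs. We allow any measurable $F$ that is continuous almost everywhere. This includes all rank-based weights and Boltzmann weights.

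Two lemmas describe the limit $N\to\infty$.

***Lemma 1 (joint Gaussianity of costs).*** *Let $\xi$ be a fixed random vector in $\mathbb R^r$ that takes finitely many values and has the same law as $-\xi$, and put $R_{jk}=\mathrm E[\xi_j\xi_k]$. Suppose that the rows $(z_i^{(1)},\dots,z_i^{(r)})$, $1\le i\le N$, are independent copies of $\xi$, independent of the coefficients. Then $l(z^{(j)})\cdot l(z^{(k)})\to R_{jk}^K$ in probability. Moreover, $(L(z^{(1)}),\dots,L(z^{(r)}))$ converges, in distribution and in all moments, to a centred Gaussian vector with covariances $R_{jk}^K$.*

***Lemma 2 (offspring statistics).*** *Fix $M$.*

*(a) The random polynomial $f\mapsto\mu_Y(f)$ on the simplex converges in distribution to*

$$H(f)=\sum_{m_1,\dots,m_K=1}^Mg_{m_1\cdots m_K}f_{m_1}\cdots f_{m_K},\tag{2}$$

*where the $g_{m_1\cdots m_K}$ are independent standard Gaussian variables.*

*(b) Uniformly in $f$, in probability, $|l(\mathbf y)|^2\to|f|^{2K}$, and each central moment of $L(y)$ under $P_Y$ converges to that of $\mathcal N[0,1-|f|^{2K}]$.*

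The derivations are in Methods. Lemma 1 rests on the fact that the terms of $L$ containing $x_i$ change sign with $x_i$, while the other terms do not. Lemma 2 follows by applying Lemma 1 to $\mathbf y$ and two offspring. Its uniformity is automatic because all the quantities are polynomials in $f$, and it allows the weights to be chosen after the costs are observed.

### Computational efficiency of the optimal search rule

As in the derivation in [5], we take $N$ large first and then $M$ large. Thus, $o(1)$ in the theorem denotes a random error $e_{M,N}$ such that $\lim_{M\to\infty}\limsup_{N\to\infty}\mathrm{Prob}[|e_{M,N}|>\eta]=0$ for every $\eta>0$.

***Theorem 1 (quadratic speedup).*** *Let $\Lambda$ be either $\mathcal L(f)$ or $L_{M,Y}$.*

*(a) Every search rule satisfies*

$$\Lambda\ge-\sqrt{2\log M}\left(|l(\mathbf y)|+\sqrt{1-|l(\mathbf y)|^2}+o(1)\right)\ge-(1+o(1))\sqrt{2\log M^2}.\tag{3}$$

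*The two bounds agree to leading order if and only if $|l(\mathbf y)|=1/\sqrt2+o(1)$.*

*(b) Fix $\gamma\in[0,1]$. Give weight $1-\gamma$ to the best parent and share $\gamma$ equally among the others. Then $|l(\mathbf y)|=(1-\gamma)^K+o(1)$, and the first inequality in (3) is an equality. In particular, when $(1-\gamma)^K=1/\sqrt2$,*

$$\Lambda=-(1+o(1))\sqrt{2\log M^2}.\tag{4}$$

*(c) Fix $\gamma\in(0,1/2]$. Give weights $1-\gamma$ and $\gamma$ to the best and second-best parents. Then $|l(\mathbf y)|=\rho+o(1)$ and*

$$\Lambda=-\sqrt{2\log M}\left(\rho+\sqrt{1-\rho^2}-\delta+o(1)\right),\tag{5}$$

*where*

$$\rho=\left((1-\gamma)^2+\gamma^2\right)^{K/2},\qquad\delta=\rho-(1-\gamma)^K-\gamma^K.\tag{6}$$

*Here, $\delta=0$ for $K=2$, and $0<\delta\le K\gamma^2/2$ for $K\ge3$.*

Parts (a) and (b) show that (1) is exact to leading order for the best weights at each value of $|l(\mathbf y)|$. With $\gamma=0$, part (b) also shows that the best of $M$ random states has cost $-(1+o(1))\sqrt{2\log M}$. Hence, by (4), $2M$ evaluations achieve the same leading-order cost as $M^2$ random samples.

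Part (c) gives the accuracy of (1) for two parents. The unique rate with $\rho=1/\sqrt2$ is

$$\gamma^*=\tfrac12\left(1-\sqrt{2^{1-1/K}-1}\right).$$

At this rate, the relative error $\delta/\sqrt2$ is below $1/(20K)$ (see Methods). It equals 0, 1.2% and 0.9% for the degrees $K=2,3,4$ simulated in [5]. For two parents and $K\ge3$, the sign $\approx$ in (1) therefore holds as a close approximation, but would be false if read as an asymptotic equality.

## DISCUSSION

The simplification comes from treating parents and offspring together. Given the parents, an offspring follows a biased product distribution, for which [5] needs a second cumulant expansion and a separate model of the mean. Without that conditioning, and for fixed weights, the whole family is symmetric under a sign flip at each position. One lemma therefore supplies the parents' law and the offspring's mean, variance and Gaussianity. Isotropy is needed only under $P_X$. The variational problem reduces to the inequality $\sum_mf_m^K\le|f|^K$.

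The individual tools are classical. Our recursion is a moment form of Stein's method [6]. Far more general Gaussian limit theorems for multilinear polynomials are known [7–9], and those in [8,9] use that method. The random sign change is the gauge transformation of spin-glass theory [10]. Using two conditionally independent samples to identify a random distribution is also standard [11]. Sums of square roots of variances describe greedy search in hierarchical random energy models [12], and extreme costs among randomly sampled spin configurations are studied in [13]. At $\gamma=1/2$, equation (5) gives the factor $2^{1-K}+\sqrt{1-2^{-K}}$, which confirms the heuristic prediction of [4].

Like (1), the theorem concerns one generation on a cost function that satisfies the stated conditions. In [5], the formula is also applied to the cost obtained after gradient descent. That this modified cost satisfies the conditions is proved neither there nor here.

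In summary, selection and offspring variation act on independent Gaussian components of the cost, whose variances sum to at most one. Dividing the variance equally between them produces the factor $\sqrt2$, and hence the quadratic speedup.

## METHODS

### Sufficient isotropy of coefficients

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The number $n$ of coefficients is of order $N^K$, so we express that they are of the same order by

$$\max_S\|a_S\|_p=O(N^{-K/2})\quad\text{for each finite }p.\tag{7}$$

We call them sufficiently isotropic if, for $x$ drawn from $P_X$ and each finite set $V\subset\mathbb R$,

$$Q(u,v):=\sum_{S\ne T}|S\cap T|\,u^Sv^T\,l_S(x)\,l_T(x)\to0\quad\text{in probability}\tag{8}$$

for every non-random sequence $u,v\in V^N$. Taking the worst $u,v$ for each $N$ shows that (8) then holds for random $u,v\in V^N$ independent of $x$ and the coefficients.

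Condition (8) follows from inequality (7) of [5]. Under $P_X$, the second line of that inequality requires the sum of $l_S(x)l_T(x)$ over any set of $O(N^{2K-1})$ pairs $S\ne T$ to be $O(N^{-\varepsilon})$ for almost all $x$. Only $O(N^{2K-1})$ pairs intersect, and the weights $|S\cap T|u^Sv^T$ take boundedly many values. Grouping the pairs by weight expresses $Q$ as a bounded combination of such sums.

Both conditions hold for the Gaussian coefficients simulated in [5]. More generally, let $a=\alpha/|\alpha|$, where the $\alpha_S$ are independent copies of a centred variable with unit variance and finite moments. Then $|\alpha|^2\ge n/2$ except with exponentially small probability, which gives (7). The products $\alpha_S\alpha_T$ for distinct unordered pairs are uncorrelated, so $|\alpha|^2Q$ has mean square $O(N^{2K-1})$. Hence $Q=O(N^{-1/2})$ in probability.

### Derivation of Lemma 1

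The terms of $\sum_Sa_S^2\big((z^{(j)})^S(z^{(k)})^S-R_{jk}^{|S|}\big)$ are centred, and those indexed by disjoint sets are uncorrelated. The mean square of this sum is therefore $O(N^{2K-1}N^{-2K})=O(1/N)$. Since $\mathrm E\sum_{|S|<K}a_S^2=O(1/N)$, the first claim follows.

Fix $t\in\mathbb R^r$, and put $\tau=\sum_{j,k}t_jt_kR_{jk}^K$. Draw $x$ from $P_X$ independently of everything else. Multiplying row $i$ by $x_i$ for every $i$ preserves the law of the rows. Thus, $\sum_jt_jL(z^{(j)})$ has the same law as

$$W=\sum_Sw_S\,l_S(x),\qquad w_S=\sum_jt_j(z^{(j)})^S,$$

where the $w_S$ are bounded. Let $b_i=\sum_{S\ni i}w_Sl_S(x)$. For each $p$, uniformly in $i$,

$$\|W\|_p=O(1),\qquad\|b_i\|_p=O(N^{-1/2}),\qquad\Big\|KW-\sum_ib_i\Big\|_p=O(N^{-1/2}).\tag{9}$$

To see this, expand an even power $p$ of a multilinear polynomial in $x$ of degree at most $d$, whose coefficients are independent of $x$ and obey (7). A term has nonzero mean only if each index in it occurs at least twice. There are $O(N^{dp/2})$ such terms, and each has mean $O(N^{-Kp/2})$ by Hölder's inequality. The norm is thus $O(N^{(d-K)/2})$. Take $d=K$ for $W$, and $d=K-1$ for $x_ib_i$ and $KW-\sum_ib_i$.

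Next, the first claim and (8) give, in probability,

$$\sum_ib_i^2=\sum_S|S|\,a_S^2w_S^2+\sum_{j,k}t_jt_k\,Q(z^{(j)},z^{(k)})\to K\tau.\tag{10}$$

By (9), the left side is bounded in $L^4$, so the convergence also holds in $L^2$.

Now, $b_i$ is odd in $x_i$, whereas $W-b_i$ does not involve $x_i$. Hence, for every integer $p\ge1$,

$$\mathrm E\left[b_i(W-b_i)^p\right]=0.$$

Expand the power and sum over $i$. By (9) and Hölder's inequality, the terms containing at least three factors $b_i$ total $O(N\cdot N^{-3/2})$. Therefore,

$$\mathrm E\Big[W^p\sum_ib_i\Big]=p\,\mathrm E\Big[W^{p-1}\sum_ib_i^2\Big]+O(N^{-1/2}).$$

Substituting (9) and (10), and dividing by $K$, we obtain

$$\mathrm E[W^{p+1}]=p\tau\,\mathrm E[W^{p-1}]+o(1).$$

Since $\mathrm E[W]=0$, all moments of $W$ converge to those of $\mathcal N[0,\tau]$. As $t$ is arbitrary, all mixed moments converge, and the method of moments gives joint convergence in distribution. ∎

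### Derivation of Lemma 2

The quantities $\mu_Y(f)$, $|l(\mathbf y)|^2$ and

$$c_p(f)=\mathrm E_{P_Y}\left[(L(y)-L(\mathbf y))^p\right]$$

are polynomials in $f$ of degree at most $K$, $2K$ and $pK$, respectively. This follows by reducing powers with $y_i^2=1$ and using $\mathrm E_{P_Y}[y^S]=\mathbf y^S$. The claimed limits obey the same degree bounds. A polynomial of bounded degree on the simplex is a fixed linear function of its values at finitely many suitable points. It therefore suffices to consider finitely many non-random $f$, for which the rows of all vectors below satisfy the hypothesis of Lemma 1.

For weights $f$ and $\tilde f$, we have $\mathrm E[\mathbf y_i\tilde{\mathbf y}_i]=f\cdot\tilde f$. By Lemma 1, $|l(\mathbf y)|^2\to|f|^{2K}$, and the values of $\mu_Y$ have a joint Gaussian limit with covariance $(f\cdot\tilde f)^K$. This is the covariance of (2), which proves (a).

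Let $y$ and $y'$ be two independent samples from $P_Y$. For the triple $(\mathbf y,y,y')$,

$$R=\begin{pmatrix}q&q&q\\q&1&q\\q&q&1\end{pmatrix},\qquad q=|f|^2.$$

By Lemma 1, $\Delta=L(y)-L(\mathbf y)$ and $\Delta'=L(y')-L(\mathbf y)$ converge in all joint moments to Gaussian variables with variance $1-q^K$ and covariance zero. Let $\nu_p$ be the $p$th moment of $\mathcal N[0,1-q^K]$. Then

$$\mathrm E[c_p]=\mathrm E[\Delta^p]\to\nu_p,\qquad\mathrm E[c_p^2]=\mathrm E[\Delta^p\Delta'^p]\to\nu_p^2.$$

Thus, $c_p\to\nu_p$ in probability, which proves (b). ∎

### Derivation of Theorem 1

Put $s=\sqrt{2\log M}$, and first let $N\to\infty$. The parents' costs are the values of $\mu_Y$ at the vertices of the simplex. Their limits are the diagonal coefficients $G_m=g_{m\cdots m}$ in (2). Since $G$ has a density, Lemma 2(a) and the continuous mapping theorem show that $(f,\mu_Y(f))$ converges in distribution to $(F(G),H(F(G)))$.

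Being uniform, Lemma 2(b) applies to these random weights. Given the parents and coefficients, the offspring's deviations from $\mu_Y(f)$ are independent. Their characteristic function differs from that of $\mathcal N[0,1-|f|^{2K}]$ by an amount tending to zero in probability, because its Taylor remainders are bounded by even moments. Hence, jointly in distribution,

$$|l(\mathbf y)|\to\rho,\qquad\mathcal L\to H(f)-s\sqrt{1-\rho^2},\qquad L_{M,Y}\to H(f)+\sqrt{1-\rho^2}\,\min_{j\le M}Z_j.\tag{11}$$

On the right, $f=F(G)$, $\rho=|f|^K$, and the $Z_j$ are further independent standard Gaussian variables. By the portmanteau theorem, it suffices to prove the assertions for these limits as $M\to\infty$.

For fixed $\theta>0$, the number of $M$ independent standard Gaussian variables below $-\theta s$ is binomial with mean $M^{1-\theta^2+o(1)}$. It tends in probability to zero if $\theta>1$, and to infinity if $\theta<1$. The smallest and second-smallest variables are therefore both $-s(1+o(1))$.

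The weights depend only on the diagonal coefficients $G$. Given $G$, the off-diagonal part of $H(f)$ is centred and has variance at most $|f|^{2K}\le1$. Thus, both performance measures in (11) satisfy

$$\Lambda=\sum_mf_m^KG_m-s\sqrt{1-\rho^2}+o(s).\tag{12}$$

(a) Insert $\min_mG_m=-s(1+o(1))$ and $\sum_mf_m^K\le|f|^{K-2}\sum_mf_m^2=\rho$ into (12). This gives the first bound in (3). The second bound and its equality condition follow from

$$\left(\rho+\sqrt{1-\rho^2}\right)^2=2-\left(\rho-\sqrt{1-\rho^2}\right)^2.$$

(b) The parents other than the best contribute at most $1/(M-1)$ to $|f|^2$. They contribute at most $\max_m|G_m|/(M-1)=o(1)$, in absolute value, to the sum in (12). Hence $\rho=(1-\gamma)^K+o(1)$, and that sum is $-s(\rho+o(1))$.

(c) The sum in (12) is $-s\big((1-\gamma)^K+\gamma^K+o(1)\big)$, which gives (5). The norm inequality in (a) is an equality for $K=2$, and is strict for $K\ge3$ when two weights are positive. Finally, with $q=(1-\gamma)^2+\gamma^2\le1$, convexity gives

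$$\delta\le q^{K/2}-(q-\gamma^2)^{K/2}\le\tfrac K2\gamma^2q^{K/2-1}\le\tfrac K2\gamma^2.\tag{13}$$

This completes the proof. ∎

### Notes on Theorem 1

For $K\ge3$ and $\gamma=\gamma^*$, we have $q=2^{-1/K}>0.79$, which forces $\gamma<1/8$. From $2\gamma(1-\gamma)=1-q\le(\log2)/K$, we obtain $\gamma\le4\log2/(7K)$. Equation (13) then gives the stated relative error, $\delta/\sqrt2\le K\gamma^2/(4q)<1/(20K)$.

By a diagonal argument, the theorem also holds for each rule when $M$ grows sufficiently slowly with $N$. Some restriction on $M$ is necessary. For Gaussian coefficients, a union bound gives $\min_xL(x)\ge-(1+o(1))\sqrt{2N\log2}$. No offspring can then reach the value in (4) if $M\ge2^{cN}$ with $c>1/2$.

It is also necessary that the weights use only the observed costs. For $K=2$, a rule with free access to $L$ could pair the best parent $m$ with the parent $m'\ne m$ that minimises $g_{mm'}+g_{m'm}$. The contribution $\gamma^2$ of the second parent would become the larger value $\sqrt2\gamma(1-\gamma)$, violating (3).

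## References

1. Jansen, T. & Wegener, I. The analysis of evolutionary algorithms—A proof that crossover really can help. *Algorithmica* **34**, 47–66 (2002).
2. Doerr, B., Doerr, C. & Ebel, F. From black-box complexity to designing new genetic algorithms. *Theor. Comput. Sci.* **567**, 87–104 (2015).
3. Prügel-Bennett, A. & Shapiro, J. L. Analysis of genetic algorithms using statistical mechanics. *Phys. Rev. Lett.* **72**, 1305 (1994).
4. Isomura, T. Computational cost for determining an approximate global minimum using the selection and crossover algorithm. arXiv:1905.10017 (2019).
5. Isomura, T. Quadratic speedup of global search using a biased crossover of two good solutions. arXiv:2111.07680 (2021).
6. Stein, C. *Approximate Computation of Expectations* (Institute of Mathematical Statistics, Hayward, 1986).
7. de Jong, P. A central limit theorem for generalized multilinear forms. *J. Multivar. Anal.* **34**, 275–289 (1990).
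8. Nourdin, I., Peccati, G. & Reinert, G. Stein's method and stochastic analysis of Rademacher functionals. arXiv:0810.2890 (2008).
9. Döbler, C. & Peccati, G. Quantitative de Jong theorems in any dimension. arXiv:1603.00804 (2016).
10. Nishimori, H. *Statistical Physics of Spin Glasses and Information Processing* (Oxford University Press, 2001).
11. Diaconis, P. & Freedman, D. Asymptotics of graphical projection pursuit. *Ann. Stat.* **12**, 793–815 (1984).
12. Addario-Berry, L. & Maillard, P. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129 (2018).
13. Ben Arous, G., Gayrard, V. & Kuptsov, A. A new REM conjecture. arXiv:math/0612373 (2006).

**Table 1. Glossary of expressions**

| Expression | Description |
|:---:|:---|
| $N$, $K$ | Dimension of the states and degree of the cost |
| $M$ | Number of parents, and also of offspring |
| $f$, $\gamma$ | Crossover weights and crossover rate |
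| $\mathbf y$, $\mu_Y(f)$ | Mean state and mean cost of an offspring |
| $L_{M,Y}$, $\mathcal L(f)$ | Best offspring cost and its mean–variance estimate |
| $H(f)$, $G_m$ | Limits of $\mu_Y(f)$ and of the cost of parent $m$ |
| $\rho$ | Limit of $\lvert l(\mathbf y)\rvert$ |
| $\delta$ | Error of the two-parent approximation |
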